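# Valid Error Rates for Bayesian Multiple Testing Under Arbitrary Dependence and Misspecification: The Optimal Exponent in Compact Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The posterior false discovery rate (FDR) is known to vanish at a Kullback–Leibler (KL) rate $J$, even for dependent data and a misspecified model. We determine when this number is an actual error rate, and what should replace it otherwise. The working model is a compact family of positive, continuous, finite-memory conditional densities on a compact sample space. The true process is arbitrary.

If a hypothesis with non-empty interior concerns the limiting KL projection, no error report that is valid for all stationary ergodic processes can vanish exponentially. We therefore test the running projection, which minimizes the KL divergence accumulated so far. For this target we construct error measures that control FDR in finite samples under every process. Under every stationary ergodic process that identifies the parameter, they vanish at an explicit rate $K$, and no valid measure vanishes faster, up to the usual distinction between the interior and the closure of a hypothesis.

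The ordinary posterior is valid, up to subexponential factors, if and only if the working model is convex. For every non-convex model, $J$ exceeds $K$ for some hypothesis even when the model is correct. On finite alphabets, a posterior over Markov chains of all orders is valid and attains $K$.

**MSC 2020 subject classifications:** Primary 62F15, 62J15; secondary 62F05, 62M07.

**Keywords:** Bayesian multiple testing, Bahadur efficiency, Convex model, Dependence, False discovery rate, Misspecified model.

## 1 Introduction

A Bayesian multiple testing procedure returns a list of discoveries together with a measure of their reliability, usually the posterior FDR (Müller et al., 2004; Sarkar et al., 2008). Chandra and Bhattacharya (2016) studied this measure for dependent data and misspecified models. Using the theory of Shalizi (2009), they showed that it vanishes exponentially, at a rate $J$ given by a difference of KL divergence rates. They obtained similar results for the false non-discovery rate (FNR) and for the modified FDR of Chandra and Bhattacharya (2019). Chandra and Bhattacharya (2020) allowed the number of hypotheses to grow.

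These results describe how small the reported error becomes. They leave open whether the report can be believed. A misspecified posterior can have the wrong spread (Kleijn and van der Vaart, 2012), so a reported FDR of $10^{-6}$ need not bound the frequency of anything. In this article we ask which exponents a valid report can have, and for which models the posterior is such a report.

Much is known for independent observations. The best exponent of a p-value is bounded by a KL divergence to the null hypothesis (Bahadur, 1971). Dual forms of this divergence lead to martingale tests (Honda and Takemura, 2010; Agrawal et al., 2021); see Degenne and Serré (2026) for recent general results. Convex models are known to behave well under misspecification (Li, 1999; Kleijn and van der Vaart, 2006; Grünwald and van Ommen, 2017). Van Erven et al. (2015) relate the underlying moment inequality to convexity in both directions. The reports we construct are e-posteriors in the sense of Grünwald (2023), and their use for FDR control follows Wang and Ramdas (2022).

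For dependent data, targets defined through conditional expectations appear in Skouras and Dawid (2000), Howard et al. (2021) and Choe and Ramdas (2024). Abadie et al. (2014) study the fixed-regressor analogue. Brandão et al. (2020) find exact exponents when each conditional law is chosen adversarially from a fixed convex set. In our problem the hypothesis constrains only a time average of the conditional laws, and the truth may have infinite memory. To our knowledge, the optimal exponent in this setting, the characterization of valid posteriors, and the Bayesian attainment of the optimum are new.

### 1.1 The working model and its projections

We observe $X_{1-q},\dots,X_0,X_1,X_2,\dots$ in a space $\mathcal X$, where $q\ge0$ is fixed. Let $\mathcal F_n$ be generated by the observations up to time $n$, and put $W_t=(X_{t-q},\dots,X_{t-1})$. The true law $P$ is arbitrary. We write $P_t$ for the conditional law of $X_t$ given $\mathcal F_{t-1}$.

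The working model gives $X_t$ the density $f_\theta(\cdot\mid W_t)$ with respect to a probability measure $\mu$. The prior on $\Theta$ is $\pi$, and the posterior is $\pi_n$. We assume the following throughout.

**(A1)** $\mathcal X$ and $\Theta$ are compact metric spaces, and $\mu$ and $\pi$ have full support. The function $f_\theta(x\mid w)$ is strictly positive and jointly continuous. Distinct parameters give distinct functions.

Put $\ell_\theta=\log f_\theta$ and $\Gamma=\sup|\ell_\theta-\ell_\vartheta|<\infty$. For stationary ergodic $P$, let
$$L(\theta)=E\,\ell_\theta(X_1\mid W_1),\qquad J(\theta)=\max L-L(\theta),\qquad J(H)=\inf_{\theta\in H}J(\theta).$$
The maximizers of $L$ are the *KL projections* of $P$, and $J$ is Shalizi's rate function. Write $H^\circ$ and $\bar H$ for the interior and closure of a Borel set $H\subset\Theta$. The average log-likelihood converges uniformly to $L$, so almost surely
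$$-J(H^\circ)\le\liminf\tfrac1n\log\pi_n(H)\le\limsup\tfrac1n\log\pi_n(H)\le-J(\bar H).\tag{1.1}$$

For arbitrary $P$, let
$$L_n^P(\theta)=\sum_{t=1}^n\int\ell_\theta(x\mid W_t)\,P_t(dx),\qquad \Theta_n^P=\operatorname*{argmax}_\theta L_n^P(\theta).$$
We call the elements of $\Theta_n^P$ *running projections*, and write $\theta_n^P$ for any measurable choice. They minimize $\sum_{t\le n}\mathrm{KL}(P_t\,\|\,f_\theta(\cdot\mid W_t))$ whenever this sum is finite.

If the model is correct, the true parameter is a running projection at every $n$. If $P$ is stationary ergodic with a unique KL projection $\theta^*$, then $\theta_n^P\to\theta^*$ almost surely (Lemma S1).

### 1.2 Error measures and their validity

Consider Borel hypotheses $H_{0i}\subset\Theta$ and $H_{1i}=H_{0i}^c$, for $i=1,\dots,m$. A decision is a vector $\mathbf d\in\{0,1\}^m$, where $d_i=1$ rejects $H_{0i}$. Given groups $G_i\ni i$, put $\Theta_{i,\mathbf d}=\bigcap_{j\in G_i}H_{d_jj}$. For a set function $\rho$, define
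$$FDR[\rho]=\frac{\sum_id_i\,\rho(H_{0i})}{1\vee\sum_id_i},\quad FNR[\rho]=\frac{\sum_i(1-d_i)\rho(H_{1i})}{1\vee\sum_i(1-d_i)},\quad mFDR[\rho]=\frac{\sum_id_i\,\rho(\Theta_{i,\mathbf d}^c)}{1\vee\sum_id_i}.$$
Taking $\rho=\pi_n$ gives the three posterior measures of Chandra and Bhattacharya (2016). Taking the point mass at $\theta_n^P$ gives the realized error proportions. We denote the realized false discovery proportion by $FDP_n$.

**Definition 1.** A *report* for $H$ is a sequence of $\mathcal F_n$-measurable statistics $\rho_n(H)\in[0,\infty]$.

(i) The report is *valid under $P$* if there are constants $C_n\ge1$ with $\log C_n=o(n)$ such that
$$P\big(\Theta_n^P\subset H^\circ,\ \rho_n(H)\le\delta\big)\le C_n\delta\qquad\text{for all }\delta>0.$$
It is *valid* if it is valid under every $P$.

(ii) A family of reports is *exactly valid* if, for every $P$, there is a positive $P$-martingale $M_n$ with $M_0=1$ such that, almost surely, $\rho_n(H)\ge1/M_n$ for all $n$ and all $H$ in the family that meet $\Theta_n^P$.

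Property (i) is deliberately weak, and we use it for lower bounds. Property (ii) implies (i) with $C_n=1$. It also gives
$$FDP_n\le M_n\cdot FDR[\rho_n]\qquad\text{for all $n$ and all }\mathbf d,\tag{1.2}$$
and likewise for the other two measures, whatever the number of hypotheses and the groups.

Section 2 finds the optimal rate of valid reports. Section 3 characterizes the models whose posterior is valid. Section 4 gives a fully Bayesian optimal report, and Section 5 illustrates the results. Section 6 concludes. All proofs are in the supplementary material that follows it.

## 2 Optimal convergence rates of valid error measures

### 2.1 Why the target must be the running projection

Chandra and Bhattacharya (2016) define the true hypotheses through the limiting KL projection. For that target, validity under general dependence rules out exponential decay.

**Theorem 2.** *Assume (A1) and $H^\circ\neq\emptyset$. Suppose that for every stationary ergodic $\tilde P$ whose KL projections all lie in $H^\circ$, there are constants $C_n=e^{o(n)}$ with $\tilde P(\rho_n(H)\le\delta)\le C_n\delta$ for all $\delta>0$. Then, under every stationary ergodic $P$,*
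$$\liminf\tfrac1n\log\rho_n(H)\ge0\quad\text{almost surely.}$$

By (1.1), the posterior never meets this requirement when $H^\circ\ne\emptyset$ and $\bar H\neq\Theta$. The obstacle is that the observed stretch may be a long, atypical episode of another process. The running projection describes the period actually observed, and so avoids this obstacle.

### 2.2 Some requisite notation

Let $P$ be stationary ergodic, extended to a two-sided process. Write $U=(\dots,X_{-1},X_0)$ for the past, and $\mathsf P$ for the law of $(U,X_1)$. Let $\mathcal Q$ be the set of laws $Q$ of $(U,X_1)$ under which $U$ has the same law as under $P$. Thus $Q$ replaces the true forecast $P_U$ of $X_1$ by another forecast $Q_U$.

Put $L_Q(\theta)=\int\ell_\theta\,dQ$, and define
$$K(\theta)=\inf\big\{\mathrm{KL}(\mathsf P\,\|\,Q):Q\in\mathcal Q,\ \theta\text{ maximizes }L_Q\big\},\qquad K(H)=\inf_{\theta\in H}K(\theta).\tag{2.1}$$
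This is the smallest change in the true forecasts that makes $\theta$ the best parameter.

If $\theta$ maximizes $L_Q$ and $\theta^*$ maximizes $L$, then $J(\theta)\le\int(\ell_{\theta^*}-\ell_\theta)\,d(\mathsf P-Q)$. Pinsker's inequality therefore gives
$$J(\theta)\le\Gamma\sqrt{2K(\theta)}.\tag{2.2}$$

We call $H$ *regular* if $K(H^\circ)=K(\bar H)$. For continuous $\psi$, monotonicity in $c$ shows that $\{\psi\le c\}$ and $\{\psi>c\}$ are regular for all but countably many $c$. Lower bounds need one further condition.

**(A2)** For $\theta\neq\vartheta$, the densities $f_\theta(\cdot\mid W_1)$ and $f_\vartheta(\cdot\mid W_1)$ differ with positive $P$-probability.

This holds automatically if $q=0$, or if the law of $W_1$ has full support.

We now construct the optimal report. A *bet* consists of an open set $B\subset\Theta$, finitely many points $\vartheta_j$ with weights $\nu_j\ge0$, and a continuous function $c$ of finitely many past observations. We require that
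$$c+g>0\ \text{ everywhere},\qquad\text{where } g=\sum_j\nu_j\Big(\ell_{\vartheta_j}-\sup_{\theta\in B}\ell_\theta\Big).$$
Let $c_t$ be the value of $c$ at the past of time $t$, with unobserved coordinates replaced by a fixed point of $\mathcal X$. The value of the bet at time $n$ is
$$V_n=\prod_{t=1}^n\big\{c_t+g(X_t\mid W_t)\big\}\,e^{1-c_t}.$$

Restrict $B$ to a countable base, the $\vartheta_j$ to a countable dense set, the $\nu_j$ to the rationals, and $c$ to a countable uniformly dense set. Enumerate these bets as $b=1,2,\dots$, starting with the trivial bet $B=\Theta$, $g=0$, $c=1$. Define
$$\rho_n^\star(H)=\sup_{\theta\in H}\Big(\sum_{b\le n}2^{-b}\,\mathbf 1\{\theta\in B_b\}\,V_n(b)\Big)^{-1}.\tag{2.3}$$
This is a maximum of finitely many statistics. It uses no knowledge of $P$.

### 2.3 The optimal rate

**Theorem 3.** *Assume (A1).*

*(i) The family $\rho_n^\star$ is exactly valid.*

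*(ii) For every stationary ergodic $P$ and every $H$, almost surely,*
$$\limsup\tfrac1n\log\rho_n^\star(H)\le-K(\bar H).$$

*(iii) If $P$ is stationary ergodic and satisfies (A2), then every valid report satisfies, almost surely,*
$$\liminf\tfrac1n\log\rho_n(H)\ge-K(H^\circ).$$

Part (i) holds for nonstationary processes as well. Parts (ii) and (iii) need no mixing condition. For a regular hypothesis they show that one report is optimal under every ergodic truth satisfying (A2).

### 2.4 Asymptotic properties of versions of FDR and FNR

**Corollary 4.** *Assume (A1).*

*(i) Let $P$ be arbitrary and let $\tau$ be a finite stopping time. Any decision taken at time $\tau$ with $FDR[\rho_\tau^\star]\le\alpha$ satisfies $E(FDP_\tau)\le\alpha$. The same holds for FNR and mFDR, even with data-dependent groups.*

*(ii) Let $P$ be stationary ergodic. Suppose its KL projection is unique and interior to $\bigcap_iH_{d_i^ti}$, where $\mathbf d^t\ne\mathbf 0,\mathbf 1$. Then the rule $d_i=\mathbf 1\{\rho_n^\star(H_{0i})\le\alpha/n\}$ almost surely equals $\mathbf d^t$ eventually. Suppose also that (A2) holds, the groups are fixed, and the sets below are regular. Then, almost surely,*
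$$\tfrac1n\log FDR[\rho_n^\star]\to-\min_{i:\,d_i^t=1}K(H_{0i}),\qquad \tfrac1n\log FNR[\rho_n^\star]\to-\min_{i:\,d_i^t=0}K(H_{1i}),$$
$$\tfrac1n\log mFDR[\rho_n^\star]\to-\min_{i:\,d_i^t=1}K(\Theta_{i,\mathbf d^t}^c).$$

*(iii) Under all the conditions of (ii), take any rule that $P$-almost surely equals $\mathbf d^t$ eventually. Let $\hat F_n\ge0$ be any statistic with $E_{\tilde P}(FDP_n/\hat F_n)\le e^{o(n)}$ for every law $\tilde P$, where $0/0=0$. Then, $P$-almost surely,*
$$\liminf\tfrac1n\log\hat F_n\ge-\min_{i:\,d_i^t=1}K(H_{0i}).$$
*The analogous bounds hold for FNR and mFDR.*

The limits in (ii) have the form found by Chandra and Bhattacharya (2016), with $K$ in place of $J$. They now describe quantities that control actual errors, and by (iii) they cannot be improved.

## 3 Validity of the posterior error rates

Call the model *convex* if $\{f_\theta:\theta\in\Theta\}$ is a convex set of functions of $(w,x)$. Put
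$$N_\epsilon(\theta)=\{\vartheta:f_\vartheta\ge e^{-\epsilon}f_\theta\text{ everywhere}\}.$$

**Theorem 5.** *Assume (A1) and let the model be convex. For every $P$ there is a positive $P$-martingale $M_n$ with $M_0=1$ such that*
$$\pi_n(H)\ge\frac{e^{-n\epsilon}\,\pi\big(H\cap N_\epsilon(\theta)\big)^2}{M_n}$$
*simultaneously for all $n$, all $\theta\in\Theta_n^P$, all $\epsilon>0$ and all Borel sets $H$.*

Let $P_\theta$ be the stationary Markov chain of order $q$ with transition density $f_\theta$. By Doeblin's condition, it exists and is mixing.

**Theorem 6.** *Under (A1), the following are equivalent.*

*(a) The model is convex.*

*(b) For every Borel $H$, the posterior probability $\pi_n(H)$ is valid under every process.*

*(c) For every open ball $H$, $\pi_n(H)$ is valid under every homogeneous Markov chain of order $q$.*

*(d) $J\le K$ on $\Theta$ under every stationary ergodic process.*

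*(e) $J=K$ on $\Theta$ under every $P_\theta$.*

For a convex model, protection against arbitrary dependence and misspecification therefore costs nothing in the exponent when the model is correct. For a non-convex model, the posterior reports some errors as exponentially smaller than any valid method could. No choice of a full-support prior on $\Theta$ repairs this.

At a fixed level, the subexponential factor can be removed for one-sided hypotheses.

**Theorem 7.** *Assume (A1), with $\Theta\subset\mathbb R^k$ convex and $f_\theta$ affine in $\theta$. Let $P$ be stationary ergodic, with a KL projection $\theta^*$ in the Euclidean interior of $\Theta$. Suppose that $I=E(\nabla\ell_{\theta^*}\nabla\ell_{\theta^*}^{\top})$ is nonsingular, and that $\pi$ has a positive continuous density near $\theta^*$. Then, for every half-space $H$ and every $\alpha\in(0,1/2)$,*
$$\limsup_n P\big(\theta_n^P\in H,\ \pi_n(H)\le\alpha\big)\le\alpha.$$

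## 4 A fully Bayesian report with the optimal rate

Let $\mathcal X$ be finite, and let the working model be convex or not. We put a prior $\Pi$ on the data-generating process itself. Choose an order $k\ge q$ with probability $w_k\propto\exp(-e^{k^2})$. Then draw the rows of an order-$k$ transition matrix $R$ independently from the uniform distribution on the simplex. Unobserved past values are filled in as in Section 2.2.

Each $R$ has its own running criterion $L_n^R$. We report the posterior probability that $H$ contains a near-maximizer of this criterion:
$$\rho_n^{B}(H)=\Pi\Big(R:\ \sup_HL_n^R\ge\max_\Theta L_n^R-\Gamma\ \Big|\ \mathcal F_n\Big).$$
The tolerance $\Gamma$ bounds the contribution of a single observation.

**Theorem 8.** *Assume (A1) with $\mathcal X$ finite. There are constants $C_n=\exp(n^{o(1)})$, depending only on $|\mathcal X|$ and $q$, such that $C_n\rho_n^B$ is exactly valid. Under every stationary ergodic $P$, almost surely,*
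$$\limsup\tfrac1n\log\rho_n^B(H)\le-K(\bar H).$$
*Hence Corollary 4 holds with $C_n\rho_n^B$ in place of $\rho_n^\star$.*

Validity extends to nonstationary processes, although the prior is carried by homogeneous Markov chains.

## 5 Illustration in covariate selection for time series

To include covariates $z_t$ that are known before the response $x_t$, take $X_t=(x_t,z_{t+1})$ and give $z_{t+1}$ a fixed working density.

**Mixture autoregression.** Let $f_\theta=\sum_{i=0}^m\theta_if_i$, with $\theta$ in the simplex. The $f_i$ are given, linearly independent, positive continuous conditional densities, each using, say, one lag or one covariate. Test $H_{0i}:\theta_i=0$ for $i\ge1$. Give each configuration prior probability $2^{-m}$, spread uniformly over its face of the simplex.

Take $e^{-\epsilon}=n/(n+1)$. Then $N_\epsilon(\theta)$ contains a copy of the face of $\theta$ shrunk by the factor $1/(n+1)$; this volume argument is due to Blum and Kalai (1999). Theorem 5 gives
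$$FDP_n\le e\,\{2(n+1)\}^{2m}\,M_n\,FDR[\pi_n].$$
So a polynomial correction to the ordinary posterior FDR controls the true FDR under every process, and leaves its exponent unchanged.

**Gaussian autoregression.** Consider the $AR(1)$ regression of Chandra and Bhattacharya (2016). Truncate the response to a bounded interval, let the covariates range over a cube, and take a compact parameter set with at least two points. Then (A1) holds. The average of two distinct truncated normal densities is not truncated normal, so the model is not convex. Its posterior is therefore invalid for some hypothesis, while (2.3) is valid and optimal in the sense of Theorem 3.

Some restriction on tails is unavoidable, as in Bahadur and Savage (1956). Without truncation, an $\epsilon$-contamination of each $P_t$ can move the conditional mean to any desired linear predictor. The contaminated law dominates $(1-\epsilon)^nP$ on $\mathcal F_n$, so no valid report about the coefficients can decay exponentially.

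**The size of the gap.** Take $\Theta=[0.1,0.9]$, $H=\{\theta\le1/2\}$ and $q=0$.

First let the model be binomial with $N$ trials, and let it be correct with $\theta=3/4$. Then $J(H)\approx0.13N$. Moving one third of the mass to zero makes $1/2$ the projection, so $K(H)\le\log(3/2)$. Thus $J/K$ can be arbitrarily large.

Next let the working model be independent Bernoulli trials, and let the true frequency of ones be $p=0.6$. Then $J(H)\approx0.020$, whatever the dependence. For independent data, $K(H)=J(H)$. If the past determines the next symbol, Jensen's inequality in (2.1) gives $K(H)=p\log(2p)\approx0.109$. Dependence that the working model ignores can thus increase the valid evidence several-fold, and the reports of Sections 2 and 4 capture this gain.

## 6 Summary and conclusion

For compact working models, we have found the best exponent of an error measure that remains valid under arbitrary dependence and misspecification. It is the rate $K$ of (2.1), and it is attained together with finite-sample FDR control. The posterior of the working model is valid exactly when that model is convex. On finite alphabets, a posterior over processes is both valid and optimal.

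The results have three main limitations. They concern the running projection, since Theorem 2 excludes exponential rates for the limiting one. The lower bound says nothing about hypotheses with empty interior, although exact validity and the upper bound cover them. Finally, the optimal reports establish what is attainable, and we make no claim about their computational cost or small-sample power.

# Supplementary Material

## S-1 Preliminaries

We use three standard results.

- **Breiman (1957).** If $T$ is an ergodic measure-preserving map and uniformly bounded $\phi_t$ converge almost surely to $\phi$, then $n^{-1}\sum_{t\le n}\phi_t\circ T^{t-1}\to E\phi$ almost surely.
- **Sion (1958).** Let a real function be convex and continuous in a variable ranging over a compact convex set, and concave and continuous in a second variable ranging over a convex set. Then the minimum over the first and the supremum over the second may be interchanged.
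- **The Donsker–Varadhan formula.** On a compact metric space,
$$\mathrm{KL}(\mathsf P\|Q)=\sup_{\phi>0\text{ continuous}}\Big\{\int\log\phi\,d\mathsf P-\int\phi\,dQ+1\Big\}.\tag{S-1}$$

For a stationary process, let $U_t=(\dots,X_{t-2},X_{t-1})$.

**Lemma S1.** *Let $P$ be stationary ergodic, let $Y_t=Y(U_t,X_t)$ be bounded and vector-valued, and let $\psi$ be continuous on the closed convex hull of its range. Then, almost surely,*
$$\frac1n\sum_{t\le n}\psi\big(E[Y_t\mid\mathcal F_{t-1}]\big)\to E\psi\big(E[Y_1\mid U]\big),\qquad \frac1n\sum_{t\le n}\psi\big(E[Y_t\mid\mathcal F_t]\big)\to E\psi(Y_1).$$
*In particular, $L_n^P/n\to L$ uniformly on $\Theta$.*

**Proof.** Shift the $t$-th term back by $t-1$ steps. It then involves a conditional expectation of $Y_1$ given a lengthening finite stretch of observations. These converge by the martingale convergence theorem, so Breiman's theorem applies. For the last claim, take $Y=\ell_\theta$ for $\theta$ in a countable dense set, and use equicontinuity. ∎

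## S-2 Proofs of results in Section 2

**Proof of Theorem 2.** Fix $\theta\in H^\circ$ and $\epsilon\in(0,1)$. Take three independent stationary processes: $X\sim P$, $X'\sim P_\theta$, and a Markov chain $S$ on $\{0,1\}$. The chain moves from 1 to 0 with probability $\epsilon$, and from 0 to 1 with probability $\epsilon^2$.

Let $\tilde P$ be the law of the process that equals $X_t$ when $S_t=1$, and $X_t'$ otherwise. The product of an ergodic system and a mixing system is ergodic, so $\tilde P$ is stationary ergodic.

A block of length $q+1$ of this process agrees with that of $X'$ with probability at least $1-(q+1)\epsilon$. Since $\theta$ is the unique KL projection of $P_\theta$, all KL projections of $\tilde P$ lie in $H^\circ$ when $\epsilon$ is small.

Considering the event that $S_t=1$ throughout, we get $\tilde P\ge\frac{\epsilon}{1+\epsilon}(1-\epsilon)^{n+q}P$ on $\mathcal F_n$. Hence
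$$P\big(\rho_n(H)\le e^{-na}\big)\le\tfrac{1+\epsilon}{\epsilon}(1-\epsilon)^{-n-q}\,C_ne^{-na}.$$
For any $a>0$, this is summable once $\epsilon$ is small enough. The Borel–Cantelli lemma completes the proof. ∎

For a bet $b$ and stationary ergodic $P$, put
$$\gamma(b)=\int\{\log(c+g)+1-c\}\,d\mathsf P.$$
By the ergodic theorem, $n^{-1}\log V_n(b)\to\gamma(b)$ almost surely.

**Lemma S2.** *If $\kappa<K(\theta)$, then some enumerated bet has $\theta\in B_b$ and $\gamma(b)>\kappa$.*

**Proof.** Let $\mathcal G$ be the convex cone generated by the functions $\ell_\vartheta-\ell_\theta$, for $\vartheta\in\Theta$. The supremum of $\int g\,dQ$ over $\mathcal G$ is zero if $\theta$ maximizes $L_Q$, and infinite otherwise.

In (S-1) we may restrict $\phi$ to depend on finitely many coordinates, since such functions are uniformly dense. Therefore
$$K(\theta)=\inf_{Q\in\mathcal Q}\ \sup_{\phi,\,g}\Big\{\int\log\phi\,d\mathsf P+1+\int(g-\phi)\,dQ\Big\}.$$
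The set $\mathcal Q$ is convex and weakly compact. The expression in braces is affine and continuous in $Q$, and concave and continuous in $(\phi,g)$. By Sion's theorem, there is one pair $(\phi,g)$ for which it exceeds $\kappa$ for every $Q\in\mathcal Q$.

Put $c(u)=\max_x(\phi-g)(u,x)$. This function is continuous and has finite memory, and $c+g\ge\phi>0$. Let $Q_u$ be the point mass at a measurably chosen maximizer. For this $Q$ we obtain
$$\kappa<\int(\log\phi+1-c)\,d\mathsf P\le\int\{\log(c+g)+1-c\}\,d\mathsf P.$$

Now replace $c$, the $\vartheta_j$ and the $\nu_j$ by nearby members of the countable sets. Replace $\ell_\theta$ by its supremum over a small basic neighbourhood $B$ of $\theta$. These changes can be made uniformly as small as we wish, so they preserve positivity and the strict inequality. ∎

**Lemma S3.** *Let $P$ be stationary ergodic and satisfy (A2). Suppose that $Q\in\mathcal Q$, that $\theta\in H^\circ$ maximizes $L_Q$, and that $\kappa>\mathrm{KL}(\mathsf P\|Q)$. Then there is a law $\tilde P$ such that every report valid under $\tilde P$ satisfies*
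$$\liminf\tfrac1n\log\rho_n(H)\ge-\kappa\quad P\text{-almost surely.}$$
*If $P_U$ and $Q_U$ depend on $W_1$ only, then $\tilde P$ is a homogeneous Markov chain of order $q$.*

**Proof.** *Step 1: we modify $Q$.* Replace $Q_U$ by $(1-s)Q_U+sf_\theta(\cdot\mid W_1)\mu$. By (A2), $\theta$ becomes the unique maximizer of $L_Q$. By compactness,
$$\sup_{\Theta\setminus H^\circ}L_Q<L_Q(\theta).\tag{S-2}$$
Next replace $Q$ by $(1-s')Q+s'\mathsf P$, with $s'>0$ small enough to preserve (S-2). The two changes increase the divergence by at most $-\log\{(1-s)(1-s')\}$. For small $s$ and $s'$ it therefore stays below $\kappa$.

Let $a\ge s'$ be the density, with respect to $\mathsf P$, of the absolutely continuous part of $Q$. Then $-E\log a=\mathrm{KL}(\mathsf P\|Q)<\kappa$. After truncating $a$ at a large constant, we have a bounded $a\ge s'$ with $Q\ge a\mathsf P$ and $E\log a>-\kappa$.

*Step 2: we construct $\tilde P$.* With expectations taken under $P$, define
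$$\tilde P_t=E[Q_{U_t}\mid\mathcal F_{t-1}],\qquad a_t=E[a(U_t,X_t)\mid\mathcal F_t].$$
Fix versions of the kernels $\tilde P_t$ on all histories. Let $\tilde P$ agree with $P$ on $\mathcal F_0$ and have these conditional laws. The final assertion of the lemma is immediate from this definition.

For Borel $A\subset\mathcal X$,
$$\tilde P_t(A)\ge E[a(U_t,X_t)\mathbf 1_A(X_t)\mid\mathcal F_{t-1}]=E[a_t\mathbf 1_A(X_t)\mid\mathcal F_{t-1}].$$
By induction on $n$, it follows that $\tilde P(F)\ge E[\mathbf 1_F\prod_{t\le n}a_t]$ for all $F\in\mathcal F_n$.

*Step 3: we change measure.* By Lemma S1 and equicontinuity, $P$-almost surely, $L_n^{\tilde P}/n\to L_Q$ uniformly and $n^{-1}\sum_t\log a_t\to E\log a$. In view of (S-2), the events
$$F_n=\Big\{\Theta_n^{\tilde P}\subset H^\circ,\ \prod_{t\le n}a_t\ge e^{-n\kappa}\Big\}$$
hold eventually, $P$-almost surely. For $\epsilon>0$, validity under $\tilde P$ gives
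$$P\big(F_n,\ \rho_n(H)\le e^{-n(\kappa+\epsilon)}\big)\le e^{n\kappa}\,C_ne^{-n(\kappa+\epsilon)}.$$
This is summable. Apply the Borel–Cantelli lemma and let $\epsilon\downarrow0$. ∎

**Proof of Theorem 3.** (i) Fix $P$ and a bet $b$. Put $\bar g_t=\int g(x\mid W_t)P_t(dx)$ and
$$M_n^{b,P}=\prod_{t\le n}\frac{c_t+g(X_t\mid W_t)}{c_t+\bar g_t}.$$
This is a positive martingale starting at one. Since $y\le e^{y-1}$,
$$V_n(b)/M_n^{b,P}=\prod_{t\le n}(c_t+\bar g_t)e^{1-c_t}\le\exp\sum_{t\le n}\bar g_t.$$
For $\theta\in B_b$, the definition of $g$ gives $\sum_t\bar g_t\le\sum_j\nu_j\{L_n^P(\vartheta_j)-L_n^P(\theta)\}$. Writing $|\nu_b|=\sum_j\nu_j$, we obtain the pathwise bound
$$V_n(b)\le M_n^{b,P}\exp\big[|\nu_b|\{\max L_n^P-L_n^P(\theta)\}\big],\qquad\theta\in B_b.\tag{S-3}$$
At $\theta\in\Theta_n^P$, the sum in (2.3) is therefore at most $M_n=\sum_b2^{-b}M_n^{b,P}$. This proves exact validity.

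(ii) Let $\kappa<K(\bar H)$. By Lemma S2 and compactness, $\bar H$ is covered by finitely many sets $B_b$ with $\gamma(b)>\kappa$. For large $n$, $\rho_n^\star(H)$ is at most the largest value of $2^b/V_n(b)$ among these bets. Hence $\limsup n^{-1}\log\rho_n^\star(H)\le-\kappa$. Let $\kappa\uparrow K(\bar H)$.

(iii) If $K(H^\circ)=\infty$ there is nothing to prove. Otherwise apply Lemma S3 along a sequence $\kappa\downarrow K(H^\circ)$. ∎

**Proof of Corollary 4.** Part (i) follows from (1.2) and $EM_\tau\le1$.

For (ii), suppose first that $d_i^t=1$. Then $J(\bar H_{0i})>0$, so $K(\bar H_{0i})>0$ by (2.2), and $\rho_n^\star(H_{0i})$ decays exponentially. Suppose next that $d_i^t=0$. By Lemma S1, $\theta_n^P\in H_{0i}$ eventually. From then on $\rho_n^\star(H_{0i})\ge1/\sup_jM_j$, which is positive almost surely. The rule therefore equals $\mathbf d^t$ eventually. Each error measure is then an average of a fixed finite collection of reports, and Theorem 3 gives the limits.

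For (iii), fix $i$ with $d_i^t=1$. Define a report for $H_{0i}$ that equals $\hat F_n$ when the rule returns $\mathbf d^t$, and $\infty$ otherwise. If the rule returns $\mathbf d^t$ and $\Theta_n^{\tilde P}\subset H_{0i}^\circ$, then $FDP_n\ge1/m$. By Markov's inequality this report is valid, so Theorem 3(iii) applies. The other two measures are handled in the same way. ∎

## S-3 Proofs of results in Section 3

**Proof of Theorem 5.** Let $\theta\in\Theta_n^P$ and $\vartheta\in\Theta$. The segment $(1-s)f_\theta+sf_\vartheta$ lies in the model, so the derivative of $L_n^P$ along it at $s=0$ is nonpositive. This gives a time-averaged form of the inequality of Li (1999):
$$\frac1n\sum_{t\le n}\int\frac{f_\vartheta}{f_\theta}(x\mid W_t)\,P_t(dx)\le1.$$
For $\theta'\in N_\epsilon(\theta)$, the same average with $f_{\theta'}$ in the denominator is at most $e^\epsilon$. As in Hoeffding (1963), the arithmetic–geometric mean inequality then gives
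$$\prod_{t\le n}\int\frac{f_\vartheta}{f_{\theta'}}(x\mid W_t)\,P_t(dx)\le e^{n\epsilon}.\tag{S-4}$$

Because $\theta$ is random, we average over both parameters:
$$M_n=\iint\prod_{t\le n}\frac{(f_\vartheta/f_{\theta'})(X_t\mid W_t)}{\int(f_\vartheta/f_{\theta'})(x\mid W_t)\,P_t(dx)}\ \pi(d\vartheta)\,\pi(d\theta').$$
By Fubini's theorem, this is a martingale with $M_0=1$.

Let $p_n=d\pi_n/d\pi$ and $A=H\cap N_\epsilon(\theta)$. Restrict $\theta'$ to $A$, apply (S-4), and integrate over $\vartheta$. This gives $M_n\ge e^{-n\epsilon}\int_Ap_n^{-1}\,d\pi$. By the Cauchy–Schwarz inequality,
$$\pi(A)^2\le\int_Ap_n\,d\pi\int_Ap_n^{-1}\,d\pi\le\pi_n(H)\,e^{n\epsilon}M_n.\qquad∎$$

**Proof of Theorem 6.** *(a) implies (b).* We may assume $H^\circ\ne\emptyset$. Given $\epsilon>0$, uniform continuity gives $r>0$ such that every $N_\epsilon(\theta)$ contains the ball of radius $r$ about $\theta$.

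Cover $H^\circ$ by finitely many balls of radius $r/2$ centred in $H^\circ$. Each meets $H^\circ$ in a set of positive prior mass. Hence $\pi(H\cap N_\epsilon(\theta))\ge c_\epsilon>0$ for all $\theta\in H^\circ$. Theorem 5 and Markov's inequality give validity with $C_n=\inf_\epsilon e^{n\epsilon}c_\epsilon^{-2}=e^{o(n)}$.

*(a) implies (d).* If $\theta$ maximizes $L_Q$, differentiation along segments gives $\int(f_\vartheta/f_\theta)\,dQ\le1$ for all $\vartheta$. Taking $\phi=f_\vartheta/f_\theta$ in (S-1) yields $\mathrm{KL}(\mathsf P\|Q)\ge L(\vartheta)-L(\theta)$. Hence $K(\theta)\ge J(\theta)$.

*(b) implies (c), and (d) implies (e).* The first is immediate. For the second, when the model is correct the choice $Q_U=f_\theta(\cdot\mid W_1)\mu$ in (2.1) shows that $K(\theta)\le J(\theta)$.

*If (a) fails, then (c) and (e) fail.* The model is closed in the uniform norm. So it has two members $f_1,f_2$ whose average $\bar f$ lies outside it. Let $f_*=f_{\theta_*}$ be a point of the model nearest to $\bar f$ in $L^2(\mu^{q+1})$, and put $\xi=\bar f-f_*\ne0$. Minimality gives
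$$\langle\xi,f_\vartheta-f_*\rangle\le\tfrac12\|f_\vartheta-f_*\|^2\qquad\text{for all }\vartheta.\tag{S-5}$$
The average of $\langle\xi,f_j-f_*\rangle$ over $j=1,2$ equals $\|\xi\|^2$. We may therefore assume that $\langle\xi,f_1-f_*\rangle>0$.

Let $P$ be the stationary chain with transition density $f_1$. The law of $W_1$ has a density $\omega$ with respect to $\mu^q$, lying between $(\min f_1)^q$ and $(\max f_1)^q$. In particular, (A2) holds. Define the bounded function
$$h(w,x)=\frac{\xi(w,x)-\int\xi(w,y)f_*(y\mid w)\,\mu(dy)}{\omega(w)}.$$
It satisfies $\int hf_*\,d\mu=0$ for each $w$, and
$$\int\omega h\,(f_\vartheta-f_*)\,d\mu^{q+1}=\langle\xi,f_\vartheta-f_*\rangle.$$
For $s>0$ with $|sh|\le1/2$, let $Q_U$ have density $f_*(1+sh)$.

We check that $\theta_*$ maximizes $L_Q$. For $0<r\le e^\Gamma$, we have $\log r\le r-1-\frac12e^{-2\Gamma}(r-1)^2$. Apply this with $r=f_\vartheta/f_*$. For some $\eta>0$ that does not depend on $s$ or $\vartheta$,
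$$L_Q(\vartheta)-L_Q(\theta_*)\le s\langle\xi,f_\vartheta-f_*\rangle-\eta\|f_\vartheta-f_*\|^2.$$
By (S-5), this is nonpositive when $s\le2\eta$. On the other hand,
$$\mathrm{KL}(\mathsf P\|Q)=J(\theta_*)-\int\omega f_1\log(1+sh)\,d\mu^{q+1}=J(\theta_*)-s\langle\xi,f_1-f_*\rangle+O(s^2).$$
For small $s$ we get $K(\theta_*)\le\mathrm{KL}(\mathsf P\|Q)<J(\theta_*)$. So (e) fails.

Since $J$ is continuous, there are an open ball $H\ni\theta_*$ and a number $\kappa$ with $\mathrm{KL}(\mathsf P\|Q)<\kappa<J(\bar H)$. By (1.1), $\pi_n(H)$ violates the conclusion of Lemma S3. It is therefore invalid under the Markov chain $\tilde P$ of that lemma. So (c) fails. ∎

**Proof of Theorem 7.** Write $s_\theta=\nabla\ell_\theta$. Since $f_\theta$ is affine, $\nabla^2\ell_\theta=-s_\theta s_\theta^\top$. Thus $L$ is concave with Hessian $-I$ at $\theta^*$, and $\theta^*$ is its unique maximizer. Both $\theta_n^P$ and the maximum likelihood estimator $\hat\theta_n$ converge to $\theta^*$ almost surely.

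The average log-likelihood and its Hessian converge uniformly. By Laplace's approximation, the total variation distance between $\pi_n$ and $N(\hat\theta_n,(nI)^{-1})$ therefore tends to zero almost surely.

Define
$$Z_n(\theta)=n^{-1/2}\sum_{t\le n}\Big\{s_\theta(X_t\mid W_t)-\int s_\theta(x\mid W_t)\,P_t(dx)\Big\}.$$
The summands are bounded martingale differences, uniformly Lipschitz in $\theta$. By Azuma's inequality, $Z_n$ has sub-Gaussian increments in the Euclidean metric, uniformly in $n$. Dudley's chaining bound then gives $Z_n(\theta_n^P)-Z_n(\theta^*)\to0$ in probability.

By Lemma S1, the average conditional covariance of the summands at $\theta^*$ converges to $\Sigma=E\operatorname{Var}(s_{\theta^*}\mid U)$, and $\Sigma\preceq I$. The martingale central limit theorem gives $Z_n(\theta^*)\Rightarrow N(0,\Sigma)$.

Eventually $\nabla L_n^P(\theta_n^P)=0$, so the observed score at $\theta_n^P$ equals $\sqrt n\,Z_n(\theta_n^P)$. A Taylor expansion now gives
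$$\sqrt n(\hat\theta_n-\theta_n^P)\Rightarrow N(0,I^{-1}\Sigma I^{-1}).$$

Let $v$ be the outer normal of $H$, and put $T_n=\sqrt n\,v^\top(\hat\theta_n-\theta_n^P)/(v^\top I^{-1}v)^{1/2}$. On the event $\theta_n^P\in H$, we have $\pi_n(H)\ge\Phi(-T_n)-o(1)$, where $\Phi$ is the standard normal distribution function. The limit law of $T_n$ is centred normal with variance at most one. Since $\alpha<1/2$, the claim follows. ∎

## S-4 Proof of the result in Section 4

**Proof of Theorem 8.** Let $s=|\mathcal X|$ and $v_{n,k}=(n+1)^{-s^{k+1}}$. Write $R(X_1^n)$ for the likelihood of $R$, and $m_k$ for the marginal likelihood of order $k$.

For an order-$k$ matrix $R$, let $N(R)=\{R':R'\ge\frac n{n+1}R\}$. In each row this is a simplex shrunk by the factor $1/(n+1)$, so $\Pi(N(R)\mid k)\ge v_{n,k}$. Every member of $N(R)$ has likelihood at least $e^{-1}R(X_1^n)$. Hence
$$1\ge m_k\ge e^{-1}v_{n,k}\max_RR(X_1^n)\ge e^{-1}v_{n,k}\,s^{-n}.\tag{S-6}$$

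*Validity.* Let $k_n$ be the least $k\ge q$ with $\sum_{j>k}w_j\le w_qe^{-1}v_{n,q}s^{-n}$. Then $k_n=O(\sqrt{\log n})$. By (S-6), the posterior probability of $\{k\le k_n\}$ is at least $1/2$ for all data. So some $k\le k_n$ has posterior probability at least $1/\{2(k_n+1)\}$.

Fix $P$ and $k\ge q$. For each context of length $k$, let the corresponding row of $\bar R$ be the average of $P_t$ over the times $t\le n$ with that context. Rows of unvisited contexts are arbitrary. Write $R_t$ for the row of $R$ used at time $t$. For positive matrices $R$ and $R'\in N(\bar R)$,
$$\sum_{t\le n}\sum_xP_t(x)\frac{R_t(x)}{R'_t(x)}=\sum_{t\le n}\sum_x\bar R_t(x)\frac{R_t(x)}{R'_t(x)}\le n+1.$$
Thus (S-4) holds in the order-$k$ model, with right side $e$. The rest of the proof of Theorem 5 uses only this bound. It yields a martingale $M_n^k$ with $M_0^k=1$ and
$$\Pi\big(N(\bar R)\mid\mathcal F_n,k\big)\ge v_{n,k}^2/(eM_n^k).$$

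Since $k\ge q$, we have $L_n^{\bar R}=L_n^P$. Each $R'\in N(\bar R)$ has the form $\frac n{n+1}\bar R+\frac1{n+1}R''$ for a transition matrix $R''$. So for $\theta\in\Theta_n^P$ and every $\vartheta$,
$$L_n^{R'}(\vartheta)-L_n^{R'}(\theta)\le\frac{n\Gamma}{n+1}\le\Gamma.$$
If $H$ meets $\Theta_n^P$, the event defining $\rho_n^B(H)$ therefore contains $N(\bar R)$, for every $k$. Put
$$M_n=\sum_{k\ge q}2^{q-k-1}M_n^k,\qquad C_n=e\,2^{k_n+2}(k_n+1)\,v_{n,k_n}^{-2}.$$
Then $C_n\rho_n^B(H)\ge1/M_n$, and $\log C_n=n^{o(1)}$.

*Rate.* Let $P$ be stationary ergodic and $\kappa<K(\bar H)$. As in the proof of Theorem 3(ii), cover $\bar H$ by finitely many sets $B_b$ with $\gamma(b)>\kappa$.

Suppose $R$ belongs to the event defining $\rho_n^B(H)$. Applying (S-3) with $R$ in place of $P$ gives $V_n(b)\le e^{|\nu_b|\Gamma}M_n^{b,R}$ for one of these bets. Therefore
$$\rho_n^B(H)\le\sum_b\frac{e^{|\nu_b|\Gamma}}{V_n(b)}\cdot\frac{\tilde m_b}{\sum_kw_km_k},\qquad\text{where }\tilde m_b=\int R(X_1^n)\,M_n^{b,R}\,\Pi(dR).$$

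Each $R(X_1^n)M_n^{b,R}$ is a product of conditional probability mass functions. So $\tilde m_b/P(X_1^n\mid\mathcal F_0)$ is a nonnegative $P$-supermartingale, and it is almost surely bounded.

Let $\mathsf h_k$ be the conditional entropy of $X_1$ given the preceding $k$ symbols, and let $\mathsf h=\lim_k\mathsf h_k$ be the entropy rate. The Shannon–McMillan–Breiman theorem states that $n^{-1}\log P(X_1^n\mid\mathcal F_0)\to-\mathsf h$ almost surely. Hence $\limsup n^{-1}\log\tilde m_b\le-\mathsf h$.

By (S-6) and the ergodic theorem, $\liminf n^{-1}\log m_k\ge-\mathsf h_k$ for each fixed $k$. Letting $k\to\infty$ shows that $\tilde m_b/\sum_kw_km_k\le e^{o(n)}$. It follows that $\limsup n^{-1}\log\rho_n^B(H)\le-\kappa$. Let $\kappa\uparrow K(\bar H)$.

The proof of Corollary 4 used only the three parts of Theorem 3, so it applies to $C_n\rho_n^B$. ∎
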